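# Limits of Index Policies for a Finite-Horizon Sequential Sampling Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A searcher draws independent samples from known distributions and is paid the largest value drawn, less the sampling costs. With an infinite horizon, an index policy that uses a single distribution is known to be optimal. We determine how much of this structure can be lost when the number of samples is bounded. For finitely supported distributions with rational data and a horizon written in binary, deciding whether a given first sample is exactly optimal is PSPACE-complete. This holds with only two distributions, and with zero or equal positive costs. For two distributions on $m+1$ points and zero costs, some optimal policy has at most $4^m$ stationary phases, whatever the horizon. This is tight up to the base of the exponential: there are instances in which every optimal policy changes distribution $2^{\Omega(m)}$ times with probability at least $0.99$.**

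***Index Terms*—Computational complexity, finite horizon, index policy, sequential sampling.**

## I. Introduction

A searcher holds a value $Y(0)$ and has a set $I$ of options, each of which may be sampled repeatedly. A sample from option $i$ has a known distribution $F_i$ and a mean cost $c_i\ge0$, and different samples are independent. Writing $Y(j)$ and $C(j)$ for the $j$th reward and cost, the searcher chooses the options and a stopping time $N\le T$ so as to maximize

$$
\mathrm E\Big[\max\{Y(0),\dots,Y(N)\}-\sum_{j=1}^N C(j)\Big].
$$

For $T=\infty$ and one option, Chow and Robbins [7] prove that a threshold rule is optimal. The threshold $z_i^*$ solves $\mathrm E[(Y_i-z_i^*)^+]=c_i$. Weitzman [13] shows that these thresholds serve as indexes when each option has its own limit on the number of samples.

Castañon, Streltsov, and Vakili [5] treat $T=\infty$ with a compact set of options and bounded rewards. They prove that it is optimal to use only an option of largest index. They also discuss the case $T<\infty$, which Tang [12] studied in connection with partitioned random search, and remark that it appears to have no simple index solution. Their evidence is the counterexample of Castañon and Tang [6] to the rule proposed in [12].

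Later examples exclude other simple rules. With zero costs, the finite-horizon optimum is the "optimal oracle" of the extreme bandit problem. Nishihara, Lopez-Paz, and Bottou [10] show that the best single option depends on $T$ and can be beaten by a combination of options. Qin *et al.* [11] give two distributions for which every fixed sampling order earns less than $0.778$ of the optimum. These examples leave open whether a more elaborate index, depending on the current maximum and the time remaining, could be both optimal and efficiently computable.

Hardness results are known for related problems. Search is NP-hard when an option may be accepted without inspection (Fu, Li, and Liu [9]) or when samples are taken in batches (Dughmi *et al.* [8]). These reductions use a growing number of options. Balaji *et al.* [1] prove that general Markov decision problems with a binary horizon are EXPTIME-complete. Their reduction chooses the transitions separately at each state. Here two distributions determine every transition, and the two transition matrices are triangular and commute. We know of no earlier hardness result for this problem with a fixed number of options.

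In this paper the distributions have finite support. The main result is that, for rational data and a binary horizon, choosing between just two options is PSPACE-complete. Hence no index computable in polynomial time extends the theorem of [5] to finite horizons, unless $\mathrm P=\mathrm{PSPACE}$. A second result needs no complexity assumption. For two options on $m+1$ points and zero costs, the worst-case number of stationary phases that an optimal policy needs is $2^{\Theta(m)}$.

Like the theorem of [5], these results concern exact optimality. In our instances the two decisions differ in value by at most an exponentially small amount, and we make no claim against approximation to a fixed accuracy. The binary encoding of the horizon also matters, since dynamic programming takes time polynomial in $T$ and the length of the data.

Section II states the problem. Section III shows that it can be solved in polynomial space and derives two identities for the advantage of one option over the other. Section IV bounds the number of phases, constructs the hard instances, and proves the two theorems.

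## II. Mathematical Formulation

Let $I$ be finite and let each $F_i$ have finite support. Replacing each reward $Y_i$ by $\max\{Y_i,Y(0)\}$ does not change the problem. We may therefore assume that all rewards lie in a set

$$
y_0>y_1>\dots>y_m=Y(0).
$$

Points of probability zero are allowed.

The *first-sample problem* has as input these points, their probabilities under each option, the mean costs, a horizon $T\ge 1$, and an option. All numbers are rational and written in binary. The question is whether some optimal policy begins by sampling that option.

A policy has at most $P$ *phases* if the $T$ periods can be divided into at most $P$ intervals such that, within each interval, the decision is a fixed function of the current maximum. A stationary policy has one phase.

### A. Two/Finite/Free (TFF) Assumptions

Except in Proposition 1 and where positive costs are mentioned, we assume the following.

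1) There are two options, $I=\{A,B\}$.
2) The rewards lie in $\{y_0,\dots,y_m\}$.
3) Sampling is free: $c_A=c_B=0$.

For $1\le j\le m$, define

$$
a_j=P(Y_A>y_j),\qquad b_j=P(Y_B>y_j),\qquad w_j=(a_j-b_j)(y_{j-1}-y_j).
$$

We call the triple $(a_j,b_j,y_{j-1}-y_j)$ *level $j$*, and $w_j$ its *weight*. Any two nondecreasing sequences $(a_j)$ and $(b_j)$ in $[0,1]$, together with any positive gaps $y_{j-1}-y_j$, define an instance.

## III. Dynamic Programming Formulation

The current maximum is a sufficient statistic [5]. Let $V_j(t)$ be the optimal expected reward when this maximum is $y_j$ and $t$ samples remain. Then $V_j(0)=y_j$ and

$$
V_j(t+1)=\max\Big\{y_j,\ \max_{i\in I}\Big[F_i(y_j)V_j(t)+\sum_{l<j}P(Y_i=y_l)V_l(t)-c_i\Big]\Big\}.\tag{1}
$$

*Proposition 1:* The first-sample problem is in PSPACE, for any finite number of options and any rational mean costs.

*Proof:* Fix $j$, and suppose that $V_l(t)$ is available for all $l<j$ and $t\le T$. By (1), $V_j(t+1)$ is the maximum of $|I|+1$ affine functions of $V_j(t)$, one for each decision. Their slopes are nonnegative and do not depend on $t$. Hence $V_j(t)$ is the maximum, over all sequences of $t$ decisions, of the corresponding composition of affine functions applied to $y_j$.

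The slope of a composition depends only on how often each decision occurs. There are at most $(T+1)^{|I|+1}$ such count vectors. For each time interval and each count vector, record the largest intercept of a composition. To compute a record, halve the interval and maximize

$$
(\text{slope of the second half})\times(\text{record of the first half})+(\text{record of the second half})
$$

over the ways of dividing the count vector between the halves. Each maximum is a binary tree of depth $O(|I|\log(T+1))$. There are $O(\log(T+1))$ rounds of halving and $m+1$ values of $j$, and the slopes are obtained by repeated squaring. Thus all terms in (1) are computed by a circuit of polynomial depth with binary gates $+,\times,\max$, whose connections are computable in polynomial space.

Represent the numbers as unreduced fractions. Their lengths grow by at most a constant factor at each gate, so they are at most exponential. Each gate, and the final comparison, can be replaced by a standard Boolean circuit whose depth is polylogarithmic in these lengths. The total depth remains polynomial. A Boolean circuit of polynomial depth whose connections are computable in polynomial space can be evaluated depth first in polynomial space (Borodin [4]). □

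Under the TFF assumptions, sampling is never worse than stopping. Let $P_A$ and $P_B$ be the lower triangular transition matrices of the current maximum. Define the *advantage* of $A$ by

$$
S(t)=(P_A-P_B)V(t).
$$

At $y_j$, with $t+1$ samples remaining, $A$ is strictly better than $B$ if $S_j(t)>0$ and strictly worse if $S_j(t)<0$. Note that $S_0(t)=0$. With $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$ taken coordinatewise,

$$
V(t+1)=P_BV(t)+S(t)^+=P_AV(t)+S(t)^-.\tag{2}
$$

The first identity describes what one level adds to the advantage.

*Lemma 1:* The function $S_j$ depends only on levels $1,\dots,j$. There are numbers $\xi_j(s)\in[-1,1]$ such that

$$
S_j(t)=S_{j-1}(t)+w_j\prod_{s=0}^{t-1}\Big(1-\frac{a_j+b_j}2-\frac{a_j-b_j}2\,\xi_j(s)\Big).\tag{3}
$$

In particular, $|S_j(t)-S_{j-1}(t)|\le|w_j|$. Whenever $|S_{j-1}(s)|>|w_j|$, we may take $\xi_j(s)=\operatorname{sgn}S_{j-1}(s)$.

*Proof:* Put $D_j(t)=V_{j-1}(t)-V_j(t)$. Summation by parts gives

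$$
(P_BV(t))_j=V_j(t)+\sum_{l=1}^j b_lD_l(t),
$$

and similarly for $A$. Hence $S_j-S_{j-1}=(a_j-b_j)D_j$. By (2),

$$
D_j(t+1)=(1-b_j)D_j(t)-\big(S_j(t)^+-S_{j-1}(t)^+\big).
$$

Together with $D_j(0)=y_{j-1}-y_j$, these equations prove the first assertion.

The map $x\mapsto x^+$ is nondecreasing and 1-Lipschitz. Therefore

$$
S_j(t)^+-S_{j-1}(t)^+=\frac{1+\xi_j(t)}2\,(a_j-b_j)D_j(t)
$$

for some $\xi_j(t)\in[-1,1]$. This gives (3), with every factor in $[0,1]$. If $|S_{j-1}(s)|>|w_j|$, then $S_j(s)$ and $S_{j-1}(s)$ have the same sign, which gives the last assertion. □

The second identity is an analog of Berry's recursion for the two-armed bandit [3].

*Lemma 2:* $S(t+1)=P_AS(t)^+-P_BS(t)^-$.

*Proof:* The order of two samples does not affect their maximum, so $P_AP_B=P_BP_A$. Apply $P_A$ to the first expression for $V(t+1)$ in (2), apply $P_B$ to the second, and subtract. □

## IV. Limits of Index Policies

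We first bound the number of phases from above. We then define a simple kind of program and show that an optimal sampling policy can be made to run any such program.

### A. An Upper Bound on the Number of Phases

*Proposition 2:* Under the TFF assumptions, for every $T$, some optimal policy has at most $4^m$ phases.

*Proof:* A real sequence $u$ *switches* at $t$ if exactly one of $u(t)$ and $u(t+1)$ is positive. Suppose that, on an interval,

$$
u(t+1)=\lambda(t)u(t)+v(t),\qquad\lambda(t)\ge0.\tag{4}
$$

An upward switch of $u$ at $t$ forces $v(t)>0$, and a downward switch forces $v(t)\le0$. The two kinds alternate. Thus $u$ has at most one more switch than $v$ on that interval.

The *pattern of order $j$* at time $t$ records which of $S_1(t),\dots,S_j(t)$ are positive. A *piece of order $j$* is a maximal subinterval of $\{0,\dots,T-1\}$ on which this pattern is constant. A *form of order $j$* is a sequence $\sum_{l=1}^j f_lS_l(t)$ whose coefficients $f_l$ are functions of the pattern of order $j$ at time $t$.

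Let $\pi_j$ be the number of pieces of order $j$. Let $\zeta_j$ be the largest total number of switches that a form of order $j$ can have inside these pieces. Thus $\pi_0=1$ and $\zeta_0=0$.

By Lemma 2, $S(t+1)$ is obtained from $S(t)$ by a nonnegative lower triangular matrix. Its column $l$ is that of $P_A$ if $S_l(t)>0$, and that of $P_B$ otherwise. So $u=S_j$ satisfies (4) with $v$ a form of order $j-1$. Counting the switches of $S_j$ inside each piece of order $j-1$ gives

$$
\pi_j\le2\pi_{j-1}+\zeta_{j-1}.
$$

Now let $u$ be a form of order $j$. On a piece of order $j$, let $\lambda$ be the $j$th diagonal entry of the matrix. When $u(t+1)-\lambda u(t)$ is expressed in terms of $S(t)$, the coefficient of $S_j(t)$ vanishes by triangularity. The other coefficients depend only on the pattern of order $j$. Hence (4) holds on each piece with $v$ equal to one of two fixed forms of order $j-1$, according to whether $S_j$ is positive there. It follows that

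$$
\zeta_j\le\pi_j+2\zeta_{j-1}.
$$

The two inequalities give $\pi_j+\zeta_j\le4(\pi_{j-1}+\zeta_{j-1})$, so $\pi_m\le4^m$. The policy that samples $A$ when the advantage is positive, and $B$ otherwise, is optimal and is stationary on each piece of order $m$. □

### B. Counting Programs

A *counting program* has a range $\{0,\dots,H-1\}$ and $n$ lines. Line $k$ is given by integers $\alpha_{k0},\dots,\alpha_{k,k-1}$. For $\tau$ in the range, it defines

$$
\begin{aligned}
\ell_k(\tau)&=\tau+\alpha_{k0}+\sum_{i=1}^{k-1}\alpha_{ki}K_i(\tau),\\
X_k&=\{\tau:\ell_k(\tau)=0\},\\
K_k(\tau)&=\big|(X_1\cup\dots\cup X_k)\cap[0,\tau)\big|.
\end{aligned}
$$

We require the sets $X_k$ to be pairwise disjoint. Their elements are the *events* of the program, and the functions $K_k$ are its *counters*.

*Example (the clock):* Suppose that $2^{n-1}$ divides $H$, and put $H_k=H/2^{k-1}$. Let

$$
\ell_1(\tau)=\tau,\qquad \ell_k(\tau)=\tau+H_k-2H_kK_{k-1}(\tau)\quad(2\le k\le n).
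$$

Then $X_1\cup\dots\cup X_k$ consists of the multiples of $H_k$. Indeed, if this holds for $k-1$, then $K_{k-1}(\tau)=\lceil\tau/(2H_k)\rceil$, and $X_k$ consists of the odd multiples of $H_k$.

Counting programs can evaluate quantified Boolean formulas. A counter cannot be reset, so the proof repeats each computation with the opposite sign, in the manner of Bennett's reversible computation [2]. We identify assignments to $\mu$ Boolean variables with integers $0\le x<2^\mu$.

*Lemma 3:* Given a quantified Boolean formula $\Psi(x)$ with $\mu\ge0$ free variables, one can construct in polynomial time a counting program and positive integers $\tau_0,\tau_1$ with the following property. For each $x$, the number $\tau_0+\tau_1x$ lies in the range, and it is an event if and only if $\Psi(x)$ is true.

*Proof:* Put $\Psi$ in prenex form with a 3-CNF matrix, adding innermost existential variables as needed. Replace each clause by the equation stating that its three literal values sum to $1+v+v'$, where $v,v'$ are new innermost existential Boolean variables. After dummy variables are inserted, $\Psi(x)$ has the form

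$$
\forall u_\nu\,\exists u_{\nu-1}\cdots\forall u_2\,\exists u_1\ \ \Phi(u,x).
$$

Here $\nu\ge 2$ is even and $\Phi$ is a system of linear equations with integer coefficients. Let $f_0$ be the indicator of $\Phi$. Let $f_k(u_{k+1},\dots,u_\nu,x)$ equal $1$ if $f_{k-1}$ vanishes for both values of $u_k$, and $0$ otherwise. Since $\neg\exists\neg\exists=\forall\exists$, the value $f_\nu(x)$ is the truth value of $\Psi(x)$.

Put $W=2\nu+2$, $\rho=2\nu+\mu$, and $H=W2^\rho$. Begin the program with the $\rho+1$ lines of the clock, whose events are the multiples of $W$. Write any other time as $\tau=W\varphi+g$, with *frame* $\varphi$ and *slot* $1\le g<W$. At such a time,

$$
K_{\rho+1-r}(\tau)=\lfloor\varphi/2^r\rfloor+1\qquad(0\le r\le\rho).
$$

Hence every binary digit of $\varphi$ is an integer affine function of the counters.

We append one line for each slot $g=1,\dots,2\nu+1$, in that order. Given an integer affine function $Q$ of the earlier counters, consider the line

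$$
\ell(\tau)=\tau-g-W\big(K_{\rho+1}(\tau)-1\big)+WQ(\tau).
$$

It can vanish only when $\tau\equiv g\pmod W$, and at those times it equals $WQ(\tau)$. Thus it has an event in slot $g$ of exactly those frames in which $Q=0$, and disjointness is automatic.

Such a line can test several equations $Q_r=0$ at once. It suffices to take $Q=\sum_r\Omega^rQ_r$, where the integer $\Omega$ exceeds every $|Q_r|$. Counters are at most $H$, so an $\Omega$ of polynomial length is easily found. The line can also use $K_i-K_{i-1}$, the number of events of an earlier appended line $i$. This number includes the current frame.

Write

$$
\varphi=4^\nu x+\sum_{k=1}^\nu(2e_k+u_k)4^{k-1},\qquad e_k,u_k\in\{0,1\}.
$$

Let $E_k$ be the condition that the lowest $k$ base-4 digits of $\varphi$ all equal $1$. Let $Z_0$ be the condition $\Phi(u,x)$. For $k=1,\dots,\nu$, append two lines:

- the first tests $E_{k-1}$, $Z_{k-1}$, and $e_k=0$;
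- the second tests $E_{k-1}$, $Z_{k-1}$, and $e_k=1$.

Let $R_k$ be the number of events of the first line minus that of the second, up to and including the current frame. Let $Z_k$ be the condition $R_k=0$.

We claim that, in a frame satisfying $E_k$, condition $Z_k$ holds if and only if $f_k=1$. This is clear for $k=0$. For $k\ge1$, divide the frames into consecutive groups of $4^k$. Within a group, $u_{k+1},\dots,u_\nu,x$ are fixed. Exactly four of its frames satisfy $E_{k-1}$, and their $k$th digits are $0,1,2,3$ in that order. By induction, they change $R_k$ by

$$
f_{k-1}(0,\cdot),\quad f_{k-1}(1,\cdot),\quad-f_{k-1}(0,\cdot),\quad-f_{k-1}(1,\cdot).
$$

Each complete group therefore contributes zero. In the frame satisfying $E_k$, we have $R_k=f_{k-1}(0,\cdot)+f_{k-1}(1,\cdot)$, which proves the claim.

The last line, in slot $2\nu+1$, tests $Z_\nu$. The lemma follows with $\tau_1=W4^\nu$ and $\tau_0=W(4^\nu-1)/3+2\nu+1$. □

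### C. Building Blocks

Fix a counting program. We construct an instance by appending levels one at a time, and consider the times $0\le t<3H$. We call $S_{j-1}$ the *incoming signal* of level $j$. A *block* is a run of consecutive levels, and it *adds* the sum of their increments in (3).

To first order, a level with small $a_j$ and $b_j$ counts the earlier times at which its incoming signal was positive. There are two obstacles to using this. First, the signs of $w_j$ and $a_j-b_j$ agree, so the count always enters with a negative coefficient. Second, the single signal must carry all intermediate results. We store the results of different lines at different times and on different scales. Interpolation then cancels the higher-order terms of (3), which would otherwise hide the smaller scales.

The instance has one *stage* of levels for each line of the program. Its parameters are an integer $d\ge2$ and numbers $0<\varepsilon_1\le\dots\le\varepsilon_n$. The number of levels in each block, and hence $m$, will depend only on the program and on $d$. We will have $n,d\le m$. Let $\Gamma=\max\{1,\max_{k,i}|\alpha_{ki}|\}$, and set

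$$
\kappa=\frac1{2m},\qquad\Lambda=(6mH\Gamma)^d.
$$

We write $O^*(x)$ for a quantity of absolute value at most $\Lambda^cx$, uniformly in $t$, where $c$ is an absolute constant. We require

$$
\varepsilon_n\le\bar\varepsilon:=\Lambda^{-c_0},
$$

where the integer $c_0$ is a sufficiently large absolute constant.

Within stage $k$, write $\varepsilon=\varepsilon_k$. Each level $j$ is declared *active* or *passive* and is assigned a weight $w$. With $\sigma=\operatorname{sgn}w$, put

$$
a_j=j\varepsilon(1+\sigma\kappa'),\qquad b_j=j\varepsilon(1-\sigma\kappa'),\qquad y_{j-1}-y_j=\frac{|w|}{2j\varepsilon\kappa'},
$$

where $\kappa'=\kappa$ for an active level and $\kappa'=\varepsilon^d\le\kappa$ for a passive one. If $w=0$, take $\sigma=0$ and gap $1$. Since $j(1+\kappa)\le(j+1)(1-\kappa)$ for $j<m$, the sequences $(a_j)$ and $(b_j)$ are nondecreasing. They lie in $(0,2m\bar\varepsilon]$. Thus every choice of weights gives a valid instance. By Lemma 1, level $j$ adds

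$$
w\prod_{s<t}\Big(1-j\varepsilon\big(1+\sigma\kappa'\xi_j(s)\big)\Big).\tag{5}
$$

We use the following form of Richardson extrapolation. Let $j_1<\dots<j_d$ be levels of one stage, and let $\lambda_1,\dots,\lambda_d$ be the Lagrange basis polynomials for the nodes $j_1,\dots,j_d$. Then $0<|\lambda_l(0)|\le m^{d-1}$. Also,

$$
\lambda_l'(0)=-\lambda_l(0)\sum_{r\ne l}\frac1{j_r}
$$

is nonzero and $O^*(1)$.

Let $G(z)=\prod_{s<t}(1-z\varepsilon v_s)$, where $0\le v_s\le2$. The coefficient of $z^r$ has absolute value at most $(6H\varepsilon)^r$. So on $[0,m]$, $G$ differs from its Taylor polynomial of degree $d-1$ at zero by $O^*(\varepsilon^d)$. Interpolation is exact for that polynomial, and therefore

$$
\sum_l\lambda_l(0)G(j_l)=1+O^*(\varepsilon^d),\qquad
\sum_l\lambda_l'(0)G(j_l)=-\varepsilon\sum_{s<t}v_s+O^*(\varepsilon^d).\tag{6}
$$

An *affine block* for $\beta_0+\beta_1t$ consists of $d$ consecutive passive levels $j_1,\dots,j_d$ with weights $\beta_0\lambda_l(0)-\beta_1\lambda_l'(0)/\varepsilon$.

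*Lemma 4:* Whatever its incoming signal, this block adds

$$
\beta_0+\beta_1t+O^*\big(|\beta_0|\varepsilon^d+|\beta_1|\varepsilon^{d-1}\big).
$$

*Proof:* For a passive level, the product in (5) differs from $(1-j\varepsilon)^t$ by at most $tj\varepsilon\cdot\varepsilon^d\le\varepsilon^d$. Apply (6) with $v_s=1$. □

Next, let $\gamma\ne0$, and let $\mathcal B(+1)$ and $\mathcal B(-1)$ be prescriptions for two blocks of equal length. The *integrator* $\operatorname{Int}(\gamma,\mathcal B)$ is the sequence

$$
\mathcal B(\sigma_1),\ \text{level }j_1,\ \mathcal B(-\sigma_1),\ \ \dots,\ \ \mathcal B(\sigma_d),\ \text{level }j_d,\ \mathcal B(-\sigma_d),
$$

followed by a *closing* affine block for $-\gamma t/\kappa$. The levels $j_l$, called its *reading levels*, are active, and

$$
w_{j_l}=-\frac{\gamma\lambda_l'(0)}{\kappa\varepsilon}=O^*(|\gamma|/\varepsilon),\qquad\sigma_l=\operatorname{sgn}w_{j_l}.
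$$

The positions $j_l$ depend only on block lengths, so this definition is not circular.

*Lemma 5:* Let $M$ be a union of pairs $\{3\tau+1,3\tau+2\}$, and let $u(t)\in\{-1,1\}$ be given for $t\notin M$. Suppose that, for each $l$, the incoming signal of level $j_l$

1) exceeds $|w_{j_l}|$ in absolute value at all times;
2) has sign $\sigma_lu(t)$ at every $t\notin M$;
3) is positive at the first time and negative at the second time of each pair in $M$.

Then, at every $t\notin M$, the reading levels and the closing block together add

$$
\gamma\sum_{s<t,\ s\notin M}u(s)+O^*(|\gamma|\varepsilon^{d-1}).
$$

*Proof:* By Lemma 1, $\xi_{j_l}$ is the sign of the incoming signal. A time $s\notin M$ therefore contributes the factor $1-j_l\varepsilon(1+\kappa u(s))$ to (5). A pair in $M$ contributes the factors $1-j_l\varepsilon(1+\kappa)$ and $1-j_l\varepsilon(1-\kappa)$, and only their order depends on $\sigma_l$.

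If $t\notin M$, each pair lies entirely before or entirely after $t$. Hence level $j_l$ adds $w_{j_l}G(j_l)$, where $G$ is the same polynomial for every $l$ and

$$
\sum_{s<t}v_s=t+\kappa\sum_{s<t,\ s\notin M}u(s).
$$

Apply (6) to the reading levels and Lemma 4 to the closing block. □

### D. Realizing a Program

Represent line $k$ by the function

$$
x_k(t)=\begin{cases}1,&t=3\tau+1,\ \tau\in X_k,\\-1,&t=3\tau+2,\ \tau\in X_k,\\0,&\text{otherwise.}\end{cases}
$$

Let $M_k$ be the union of the supports of $x_1,\dots,x_k$, with $M_0=\emptyset$. Put $h_0=1$ and $h_k=h_{k-1}\varepsilon_k^4$. The purpose of stage $k$ is to add $h_kx_k$ to the signal.

Let $h_k^*$ be the largest of $h_{k-1}$ and those $h_i$, $1\le i<k$, for which $\alpha_{ki}\ne0$. We will choose the parameters so that

$$
h_k^*\,\varepsilon_k^{d-1}\le h_n\qquad(1\le k\le n).\tag{7}
$$

To define stage $k$, put $\theta=h_{k-1}\varepsilon^2$ and introduce two kinds of blocks.

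- For $1\le i<k$, the block $\mathcal C_i(\sigma)$ is the affine block for the constant $\sigma h_i/2$.
- For $0\le r\le3$, the block $\mathcal L_r(\sigma)$ consists of the *inner* integrators $\operatorname{Int}(-\tfrac32\sigma\theta\alpha_{ki},\mathcal C_i)$, one for each $1\le i<k$ with $\alpha_{ki}\ne0$, followed by the affine block for
$$
\sigma\theta\Big[\Big(1+\frac32\sum_{i=1}^{k-1}\alpha_{ki}\Big)t+3\alpha_{k0}-r+\frac12\Big].
$$

Stage $k$ consists of the four *outer* integrators

$$
\operatorname{Int}(\omega_rh_k,\mathcal L_r),\quad r=0,1,2,3,\qquad(\omega_0,\omega_1,\omega_2,\omega_3)=\tfrac12(1,-3,3,-1).
$$

If each line has at most $q$ nonzero coefficients, each stage has $O((q+1)d^3)$ levels.

*Lemma 6:* Assume (7). Outside $M_{k-1}$, stage $k$ adds $h_kx_k$ with an error of at most $h_n/(100n)$. On $M_{k-1}$, it adds at most $h_{k-1}/100$ in absolute value.

*Proof:* We use induction on $k$. Let $S^\circ$ be the signal entering stage $k$. Sum the assertion over the earlier stages, and use $h_{i+1}\le h_i/100$. This gives

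$$
\begin{aligned}
|S^\circ(t)|&\le h_n/100&&\text{if }t\notin M_{k-1},\\
|S^\circ(t)-h_ix_i(t)|&\le h_i/10&&\text{if }x_i(t)\ne0,\ i<k.
\end{aligned}\tag{8}
$$

Only (8) is carried from one stage to the next, so the constants in $O^*$ do not grow with $k$.

Call a quantity *negligible* if it is $O^*(h_k^*\varepsilon^d)$. By (7), it is then $O^*(\varepsilon h_n)$. A sum of at most $m$ negligible quantities is negligible. Each block $\mathcal C_i$ used in the stage has $h_i\le h_k^*$. Every other affine block has $\beta_0,\beta_1=O^*(\theta)$, and every integrator has $\gamma=O^*(\theta)$. Thus all error terms from Lemmas 4 and 5 in this stage are negligible.

*Step 1: A bound that does not depend on signs.* Every active level has weight $O^*(\theta/\varepsilon)=O^*(\varepsilon h_{k-1})$ and adds at most the absolute value of its weight. Every affine block other than a $\mathcal C_i$ adds $O^*(\theta)$. Matching blocks $\mathcal C_i(\sigma)$ and $\mathcal C_i(-\sigma)$ cancel up to a negligible error. Consequently, an inner reading level with index $i$ and sign $\sigma$ has incoming signal

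$$
S^\circ+\sigma h_i/2+O^*(\varepsilon h_{k-1}).\tag{9}
$$

On entry to an outer reading level, and at the end of the stage, the signal is

$$
S^\circ+O^*(\varepsilon h_{k-1}).\tag{10}
$$

This already proves the assertion on $M_{k-1}$.

*Step 2: The inner integrators.* By (8), $|S^\circ|\le h_i/10$ outside $M_i$. On each pair in $M_i$, $S^\circ$ has signs $+,-$ and absolute value at least $9h_i/10$. Hence (9) has absolute value at least $h_i/4$ at all times, which exceeds the weight of the level. It has sign $\sigma$ outside $M_i$ and signs $+,-$ on each pair in $M_i$.

Lemma 5 therefore applies with $M=M_i$ and $u\equiv1$. For $t\notin M_i$,

$$
\sum_{s<t,\ s\notin M_i}1=t-2K_i(\lfloor t/3\rfloor).
$$

It follows that, outside $M_{k-1}$, each copy of $\mathcal L_r(\sigma)$ adds $\sigma\theta(L(t)-r+\frac12)$ up to a negligible error, where

$$
L(t)=t+3\alpha_{k0}+3\sum_{i=1}^{k-1}\alpha_{ki}K_i(\lfloor t/3\rfloor)=3\ell_k(\lfloor t/3\rfloor)+(t\bmod3).
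$$

*Step 3: The outer integrators.* Consider a reading level of sign $\sigma$ in the $r$th outer integrator. Its weight is $O^*(h_k/\varepsilon)=O^*(\varepsilon\theta)$. By (8) and (10), on each pair in $M_{k-1}$ its incoming signal has signs $+,-$ and absolute value at least $h_{k-1}/2$.

Outside $M_{k-1}$, all completed matching blocks $\mathcal L(\pm1)$ cancel up to a negligible error, by Step 2. The earlier outer reading levels and outer closing blocks add $O^*(\varepsilon\theta)$. Also, $|S^\circ|\le h_n\le\varepsilon^2\theta$. The incoming signal there is thus

$$
\sigma\theta\big(L(t)-r+\tfrac12\big)+O^*(\varepsilon\theta).
$$

Since $L(t)$ is an integer, this has absolute value at least $\theta/4$. Lemma 5 applies with $M=M_{k-1}$ and $u=u_r:=\operatorname{sgn}(L-r+\frac12)$. So, outside $M_{k-1}$ and up to a negligible error, the stage adds

$$
h_k\sum_{s<t,\ s\notin M_{k-1}}\ \sum_{r=0}^3\omega_ru_r(s).\tag{11}
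$$

The inner sum equals $1,-2,1$ when $L(s)=0,1,2$, respectively, and is zero otherwise. These values of $L$ occur exactly at $s=3\tau,3\tau+1,3\tau+2$ with $\tau\in X_k$. None of these times is in $M_{k-1}$, because the sets $X_i$ are disjoint. The partial sums of $1,-2,1$ are $1,-1,0$, so (11) equals $h_kx_k(t)$. Finally, the error $O^*(\varepsilon h_n)$ is at most $h_n/(100n)$ when $c_0$ is large enough. □

*Proposition 3:* For every counting program there is a TFF instance, with rewards in $[0,1]$ and $y_m=0$, and a number $\delta>0$ such that, for $0\le t<3H$,

$$
S_m(t)\ge\delta\ \text{ if }t=3\tau+1\text{ for an event }\tau,\qquad S_m(t)\le-\delta\ \text{ otherwise.}\tag{12}
$$

Under each option, the probability of a positive reward lies in $(0,1/(300H)]$. In addition, either one of the following can be arranged.

1) The instance and $\delta$ are rational and are computed in time polynomial in $n$, $\log H$, and $\log\Gamma$.
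2) Provided that each line $k$ uses no counter other than $K_{k-1}$, we have $m=O(n)$.

*Proof:* After stage $n$, append an affine block for the constant $-h_n/2$, with $\varepsilon=\varepsilon_n$. Assume (7). By Lemma 6, the signal entering this block satisfies (8) with $k=n+1$. Lemma 4 then gives (12) with $\delta=h_n/4$. Set $y_m=0$, and divide all rewards and $\delta$ by $y_0$. The probabilities of a positive reward are $a_m$ and $b_m$. They are positive and at most $2m\bar\varepsilon\le1/(300H)$.

It remains to satisfy (7). For 1), take $d=4n+1$ and $\varepsilon_k=\bar\varepsilon$ for all $k$. Then $h_k^*\varepsilon_k^{d-1}\le\bar\varepsilon^{\,4n}=h_n$. Here $m=O(n^5)$ and $\log(1/\bar\varepsilon)=O(n\log(6mH\Gamma))$. All weights, probabilities, and gaps are therefore explicit rationals of polynomial length.

For 2), take $d=6$ and $\varepsilon_k=\bar\varepsilon^{\,5^{n-k}}$. Each stage has a bounded number of levels, and $h_k^*=h_{k-1}$. Condition (7) becomes $\varepsilon_k\le\prod_{i>k}\varepsilon_i^4$. This holds because $4\sum_{i=k+1}^n5^{n-i}=5^{n-k}-1$. □

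### E. The Optimal Policy

In the instances of Proposition 3, stopping at $y_m$ is strictly worse than sampling. Thus (12) determines a unique optimal decision at $y_m$, and the main results follow.

*Theorem 1:* Let $\Psi(x)$ be a quantified Boolean formula with $\mu\ge0$ free variables. One can construct in polynomial time two finitely supported distributions on $[0,1]$ with rational data, and positive integers $T_0,T_1$, with the following property. For $Y(0)=0$, zero costs, and every $0\le x<2^\mu$, the unique optimal first decision with horizon $T_0+T_1x$ is to sample $A$ if $\Psi(x)$ is true and to sample $B$ if it is false. The same holds with a common cost $c>0$, also computable in polynomial time.

Consequently, the first-sample problem, whose horizon is written in binary, is PSPACE-complete. It remains so with two options and zero costs, and with two options and equal positive costs.

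*Proof:* Apply part 1) of Proposition 3 to the program of Lemma 3. The advantage $S_m(3\tau+1)$ governs the decision when $3\tau+2$ samples remain. The first assertion therefore holds with $T_0=3\tau_0+2$ and $T_1=3\tau_1$.

Now charge

$$
c=\tfrac12\min\{\delta/(3H),\ \mathrm E[Y_A],\ \mathrm E[Y_B]\}>0
$$

for each sample. This lowers every $V_j(t)$ by an amount in $[0,ct]$. Hence it changes $S_m(t)$ by at most $\delta/2$ for $t<3H$, and the signs in (12) are preserved. One sample followed by stopping still earns more than stopping at $0$. The optimal first decision is thus unchanged.

Deciding the truth of a closed quantified Boolean formula is PSPACE-complete [14]. The case $\mu=0$ gives hardness, and Proposition 1 gives membership. □

*Theorem 2:* Under the TFF assumptions, the following hold.

1) For every instance on $m+1$ points and every finite horizon, some optimal policy has at most $4^m$ phases.
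2) There is an absolute constant $\eta>0$ such that, for all sufficiently large $m$, there are an instance on $m+1$ points and a finite horizon for which every optimal policy changes option at least $2^{\eta m}$ times with probability at least $0.99$.

In particular, the worst-case number of phases needed for optimality is $2^{\Theta(m)}$.

*Proof:* Part 1) is Proposition 2. For part 2), take the clock with $n$ lines and $H=2^{n-1}$. Every $\tau$ in its range is an event. Part 2) of Proposition 3 gives an instance with $O(n)$ levels in which, for $t<3H$, the advantage at the initial value is positive if $t\equiv1\pmod3$ and negative otherwise.

Let $T=3H$. Under any policy, all samples equal $0$ with probability at least $1-3H/(300H)=0.99$. On this event, an optimal policy must almost surely sample

$$
B,A,B,\ \ B,A,B,\ \ \dots,\ \ B,A,B,
$$

even if it is randomized or depends on the history. It changes option $2H=2^n$ times. The current maximum is constant along this sequence, so the policy has more than $2^n$ phases. Given $m$, choose $n=\Omega(m)$ so that there are at most $m$ levels, and add points of probability zero. □

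*Remark 1—Precomputed Indexes:* Theorem 1 excludes an optimal index computable in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. This is so even if the index may depend on both distributions, the current maximum, and the time remaining. The theorem also limits what unlimited preprocessing can achieve. Suppose that every pair of distributions had, for each bit length of $T$, a Boolean circuit that returns an optimal first decision from $T$, of size polynomial in the input length. The reduction of [14] expresses membership of $\mu$-bit words in any fixed PSPACE language by a quantified formula with $\mu$ free variables and size polynomial in $\mu$. The distributions in Theorem 1 do not depend on $x$, so it would follow that $\mathrm{PSPACE}\subseteq\mathrm P/\mathrm{poly}$.

*Remark 2—The Optimal Reward:* With an infinite horizon, the optimal reward is $\max\{Y(0),\max_iz_i^*\}$ [5]. In the instances of Theorem 1, estimates of all $V_j(T-1)$ within $\delta/4$ determine the sign of $S_m(T-1)$, and $\log(1/\delta)$ is polynomial. Hence, with two options and a binary horizon, computing the optimal reward to a given number of binary places, that number being written in unary, is PSPACE-hard under polynomial-time Turing reductions.
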